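\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{\bfseries Theorem}[section]
\newtheorem{prop}[theo]{\bfseries Proposition}
\newtheorem{coro}[theo]{\bfseries Corollary}
\newtheorem{lem}[theo]{\bfseries Lemma}
\newtheorem{defi}{\bfseries Definition}[section]
\newtheorem{rem}{\bfseries Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}
\title{Explicit exact phase-retrievable frames of all possible lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase-retrievable frame is exact when each of its vectors is needed for phase retrieval. Han, Juste, Li and Sun proved, by an induction on random matrices, that $\R^n$ has such a frame of length $N$ whenever $2n-1\le N\le n(n+1)/2$. We give a short direct proof. One formula produces frames with integer entries for all $n$ and $N$. Their phase-retrievability follows by comparison with a geometric series, and their exactness by counting nonzero entries.
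\end{abstract}
\maketitle

\section{Introduction}

A \emph{frame} of length $N$ for $\R^n$ is a sequence $\mathcal F=\{f_\ell\}_{\ell=1}^N$ that spans $\R^n$. A signal $x$ is then determined by its coefficients $\ip{x}{f_\ell}$. In the phase-retrieval problem only the absolute values of these coefficients are observed, so the most one can hope for is to determine $x$ up to sign. The frame-theoretic study of this problem goes back to Balan, Casazza and Edidin \cite{BCE}.

\begin{defi}
A frame $\{f_\ell\}_{\ell=1}^N$ for $\R^n$ is \emph{phase-retrievable} if the equalities $|\ip{x}{f_\ell}|=|\ip{y}{f_\ell}|$, $1\le \ell\le N$, force $x=\pm y$. It is an \emph{exact phase-retrievable frame} if, in addition, none of its proper subsequences is a phase-retrievable frame.
\end{defi}

Real phase-retrievable frames are characterized by the \emph{complement property} \cite{BCE}: however the frame is divided into two parts, one of the parts spans $\R^n$. We use this standard criterion in the following form.

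\begin{prop}\label{prop-crit}
A sequence $\{f_\ell\}_{\ell=1}^N$ in $\R^n$ is a phase-retrievable frame if and only if for all nonzero $u,v\in\R^n$ there is an $\ell$ with $\ip{u}{f_\ell}\ip{v}{f_\ell}\ne0$.
\end{prop}

\begin{proof}
Under the invertible substitution $u=x+y$, $v=x-y$, the condition $x\neq\pm y$ says that $u$ and $v$ are nonzero, and $\ip{x}{f_\ell}^2-\ip{y}{f_\ell}^2=\ip{u}{f_\ell}\ip{v}{f_\ell}$. The case $u=v$ of the stated condition says that the sequence spans $\R^n$.
\end{proof}

Exact phase-retrievable frames were introduced by Han, Juste, Li and Sun \cite{HJLS}, who noted the following restriction on their lengths. We recall it only to explain the range in the main theorem.

\begin{coro}
The length $N$ of an exact phase-retrievable frame for $\R^n$ lies between $2n-1$ and $n(n+1)/2$.
\end{coro}

\begin{proof}
If $N\le 2n-2$, divide the frame into two parts of size at most $n-1$. Nonzero vectors $u$ and $v$ orthogonal to the respective parts violate Proposition~\ref{prop-crit}. If $N>n(n+1)/2$, one of the symmetric bilinear forms $\ip{u}{f_\ell}\ip{v}{f_\ell}$ is a linear combination of the others, and the corresponding vector can be deleted.
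\end{proof}

The main theorem of \cite{HJLS}, Theorem 2.1 there, states that every length in this range occurs (see also \cite{Juste}). The difficulty is that for $N>2n-1$ a generic frame is not exact, since any $2n-1$ of its vectors already have the complement property. The proof in \cite{HJLS}, which is the only earlier one we know, uses random matrices with prescribed zeros. It carries five properties through an induction on $n$, using three different ways of enlarging a matrix, and verifies the complement property for each of them by a separate analysis of ranks.

Our proof needs no induction, randomness, determinants or case analysis. It starts from the observation that there are $n(n+1)/2$ unordered pairs of indices from $\{1,\dots,n\}$, repetition allowed, and that these pairs have $2n-1$ different sums. We divide the pairs into $N$ classes, each with a constant sum, and write down one frame vector for each class.

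Several ingredients have earlier sources. The idea of obtaining exactness from having just $n$ nonzero entries in each row of the frame matrix is property (P3) of \cite{HJLS}. Grouping pairs by their sums was suggested by the fact that the sizes of $A+A$, for $n$-element sets $A$ of integers, fill the same interval $[2n-1,n(n+1)/2]$; see \cite{Nathanson}. This grouping, in the form of the antidiagonals of a matrix, also appears in other constructions for phase retrieval; see \cite{Kech} and the references there. Finally, the use of Gaussian weights to make one term of a sum exceed all the others together is a classical device from the study of zeros of entire functions, as in Hardy \cite{Hardy}. No result from these papers is used in the proof.

\section{Exact Phase-retrievable Frames}

This section contains the construction and the proof of the existence theorem.

\begin{theo}[Han, Juste, Li and Sun]\label{thm-main}
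Let $n\geq 1$ and $N$ be integers with $2n-1\le N\le n(n+1)/2$. Then $\R^n$ has an exact phase-retrievable frame of length $N$.
\end{theo}

We need one lemma. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and write $u_k=\ip{u}{e_k}$.

\begin{lem}\label{lem-dom}
For any nonzero $u,v\in\R^n$ there are indices $i,j$, possibly equal, such that whenever $\{i,j\}\subseteq S\subseteq\{1,\dots,n\}$, the vector
\[
f=\sum_{k\in S}9^{k(i+j)}e_k
\]
is orthogonal to neither $u$ nor $v$.
\end{lem}

\begin{proof}
Choose $(i,j)\in\{1,\dots,n\}^2$ to maximize $3^{(i+j)^2}|u_iv_j|$, and put $s=i+j$. Then $u_iv_j\ne0$, and comparison with $(k,j)$ gives $3^{(s+k-i)^2}|u_k|\le 3^{s^2}|u_i|$ for every $k$. Expanding the square, we get
\[
9^{ks}|u_k|\le 3^{-(k-i)^2}\cdot 9^{is}|u_i|.
\]
Since $\sum_{k\ne i}3^{-(k-i)^2}<2\sum_{d=1}^\infty3^{-d}=1$, the term $k=i$ of $\ip{u}{f}=\sum_{k\in S}9^{ks}u_k$ is larger in absolute value than all the other terms together. Hence $\ip{u}{f}\ne0$. Exchanging the roles of $(u,i)$ and $(v,j)$ gives $\ip{v}{f}\neq0$.
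\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Group the $n(n+1)/2$ pairs $\{i,j\}$, $1\le i\le j\le n$, into $2n-1$ classes according to the value of $i+j$. Subdivide these classes in any way into a total of $N$ nonempty classes, which is possible because $2n-1\le N\le n(n+1)/2$. Let $s_\ell$ be the common value of $i+j$ on the $\ell$-th class, and let $S_\ell$ be the set of indices that occur in its pairs. Define
\begin{equation}\label{eq-frame}
f_\ell=\sum_{k\in S_\ell}9^{ks_\ell}e_k,\qquad 1\le\ell\le N.
\end{equation}

(I). \emph{The sequence \eqref{eq-frame} is a phase-retrievable frame.}

Given nonzero $u$ and $v$, take $i,j$ from Lemma~\ref{lem-dom}, and let the pair $\{i,j\}$ lie in the $\ell$-th class. Then $i,j\in S_\ell$ and $s_\ell=i+j$, so $\ip{u}{f_\ell}\ip{v}{f_\ell}\ne0$. Now apply Proposition~\ref{prop-crit}.

\smallskip
(II). \emph{It is exact.}

Fix $m$ and choose $k\in S_m$. The index $k$ occurs in only $n$ pairs, so at most $n-1$ of the vectors $f_\ell$ with $\ell\ne m$ have a nonzero $k$-th coordinate. Choose $v\ne0$ orthogonal to these vectors. Then $\ip{e_k}{f_\ell}\ip{v}{f_\ell}=0$ for all $\ell\neq m$. By Proposition~\ref{prop-crit}, no subsequence that omits $f_m$ is a phase-retrievable frame.
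\end{proof}

We illustrate the construction for $n=4$, where $7\le N\le10$. Writing $ij$ for $\{i,j\}$, the seven initial classes are
\[
\{11\},\quad\{12\},\quad\{13,22\},\quad\{14,23\},\quad\{24,33\},\quad\{34\},\quad\{44\}.
\]
We split the three two-element classes one after another. The frame vectors are the columns below, each divided by its first nonzero entry.

\medskip
$(n,N)=(4,7)$:
\[
\begin{pmatrix}
1&1&1&1&0&0&0\\
0&9^3&9^4&9^5&1&0&0\\
0&0&9^8&9^{10}&9^6&1&0\\
0&0&0&9^{15}&9^{12}&9^7&1
\end{pmatrix}.
\]

$(n,N)=(4,8)$:
\[
\begin{pmatrix}
1&1&1&0&1&0&0&0\\
0&9^3&0&1&9^5&1&0&0\\
0&0&9^8&0&9^{10}&9^6&1&0\\
0&0&0&0&9^{15}&9^{12}&9^7&1
\end{pmatrix}.
\]

$(n,N)=(4,9)$:
\[
\begin{pmatrix}
1&1&1&0&1&0&0&0&0\\
0&9^3&0&1&0&1&1&0&0\\
0&0&9^8&0&0&9^{5}&9^6&1&0\\
0&0&0&0&9^{15}&0&9^{12}&9^7&1
\end{pmatrix}.
\]

$(n,N)=(4,10)$:
\[
\begin{pmatrix}
1&1&1&0&1&0&0&0&0&0\\
0&9^3&0&1&0&1&1&0&0&0\\
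0&0&9^8&0&0&9^{5}&0&1&1&0\\
0&0&0&0&9^{15}&0&9^{12}&0&9^7&1
\end{pmatrix}.
\]

\begin{rem}
The large entries serve only to make the proof short. As with the matrices of \cite{HJLS}, almost every choice of vectors with the same supports $S_1,\dots,S_N$ is an exact phase-retrievable frame. Indeed, by (I), for each division of the columns into two parts, one part has an $n\times n$ minor that is nonzero at \eqref{eq-frame}. These finitely many minors are nonzero polynomials in the free entries, so the complement property holds almost everywhere. Step (II) uses only the supports.
\end{rem}

\end{document}
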